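# Computing D-Stationary Points of ρ-Margin Loss SVM without Surjectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ρ-margin loss SVM is a nonconvex, nonsmooth model whose d(irectional)-stationary points are its local minimizers. Tian and So [2022] gave an ADMM that converges to such a point at a locally linear rate. They require a surjective data matrix, which allows at most $d+1$ samples in dimension $d$. Later methods need no rank condition but guarantee d-stationarity only in the limit. We show that, for arbitrary data with $n$ samples, an exact d-stationary point can be obtained from $O(n^2/\varepsilon)$ convex SVMs, if the algorithm may choose the height at which the loss is truncated from $(1,1+\varepsilon)$. This bound contains no condition number. For height exactly $1$, we give a second finite algorithm, with an explicit bound for every data set. Lower bounds show that both qualifications are needed: at height $1$, finding a d-stationary point no worse than a given point is NP-hard in general, and PLS-complete for surjective data.

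## 1 INTRODUCTION

Truncating a convex loss limits the influence of outliers, but it also creates concave kinks. At such kinks the usual stationarity notions separate, and a method can stop at a critical point from which descent is still possible. Directional stationarity excludes this, so it is natural to ask what it costs to compute.

We study this question for the ρ-margin loss SVM. Given samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, and parameters $c,\rho>0$, write $w=(\theta,b)$ and

$$f(w)=\frac c2\|\theta\|^2,\qquad q_i(w)=\frac{y_i(x_i^\top\theta+b)}{\rho},\qquad h_i(w)=(1-q_i(w))_+ .$$

The problem is

$$\min_w\ F(w):=F_1(w),\qquad\text{where}\quad F_\tau(w):=f(w)+\sum_{i=1}^n\min\{\tau,h_i(w)\}.\tag{1.1}$$

The objective $F$ comes from margin bounds [Mohri et al., 2018]. The truncation height $\tau$ is a standard tuning parameter [Collobert et al., 2006; Wu and Liu, 2007]. Global minimization is NP-hard [Maibing and Igel, 2015]. On the other hand, every point with $\theta=0$ and $|b|>\rho$ is a local minimizer. We therefore seek a d-stationary point whose value is controlled by that of a given starting point $w^0$.

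### 1.1 Prior Arts

Let $Z$ have rows $z_i^\top=y_i(x_i^\top,1)$. The closest result is [Tian and So, 2022, Theorem 3.6]. If $Z$ is surjective, their semi-proximal ADMM converges to a d-stationary point of $F$. The rate is linear after an unspecified number of steps, and a limiting-subdifferential residual decays as $O(1/\sqrt T)$. They leave open whether any efficient method exists without surjectivity. Under the same kind of assumption, Tian et al. [2022] compute near-approximate Clarke stationary points in finite time.

For difference-of-convex (DC) programs, Pang et al. [2017] obtain d-stationary accumulation points by enumerating or sampling nearly active pieces. Recent randomized schemes use one or two subproblems, or one random direction, per step [Feng and Yuan, 2026; Le Thi et al., 2026; Greenstein and Hallak, 2026]. They need no rank condition, but their d-stationarity guarantees are asymptotic. Local methods for sums of truncated convex functions are studied by Barratt et al. [2020] and Van Dessel and Glineur [2025]. Tian and So [2025] prove that *testing* local minimality of piecewise affine functions is co-NP-hard, and they identify a transversality condition under which the subdifferential sum rule is exact. This leaves the following question:

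*Can an exact d-stationary point be reached in polynomial time on arbitrary data?*

### 1.2 Contributions

- For all data, Algorithm 1 returns a height $\tau\in(1,1+\varepsilon)$ and an exact d-stationary point of $F_\tau$, in time polynomial in the input length and $1/\varepsilon$. The samples, $c$ and $\rho$ are unchanged.
- For all data, Algorithm 2 returns an exact d-stationary point of $F$ itself. Its cost is bounded in terms of a degeneracy count $k$ and a local condition number $\kappa$. Surjective data have $k=0$, and so does almost every data set of any size.
- Under standard complexity assumptions, the freedom to choose $\tau$ cannot be removed, the dependence on $1/\varepsilon$ or $\kappa$ cannot be polylogarithmic, and the dependence on $k$ must be exponential.

**Table 1:** Guarantees for Problem (1.1). The last three rows count convex SVM solves, and $\Gamma$ is defined below.

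| Method | Data | Output | Bound |
|---|---|---|---|
| Randomized DC schemes | no rank condition | d-stationary accumulation points | asymptotic |
| Tian and So [2022] | $Z$ surjective | d-stationary limit | locally linear |
| Algorithm 1 | arbitrary | exact, for $F_\tau$ | $O(n^2/\varepsilon)$ |
| Algorithm 2 | $k=0$ | exact, for $F$ | $O(n\kappa)$ |
| Algorithm 2 | arbitrary | exact, for $F$ | $O(8^kn^3\kappa^2(1+\Gamma))$ |

**Notations.** We write $q(w)=Zw/\rho$ and $\Gamma=\max_i\|x_i\|^2/(c\rho^2)$. The $j$-th largest singular value of $Z$ is $\sigma_j(Z)$, and $\triangle$ is symmetric difference. Since $F(0)=n$, we may assume $F(w^0)\le n$. Put $N=\lfloor F(w^0)\rfloor+1\le n+1$.

## 2 PRELIMINARIES

### 2.1 Convex Pieces

For a set $O\subseteq[n]$ of discarded samples, let

$$H_O=f+\sum_{i\notin O}h_i,\qquad G(O)=\min_w H_O(w)+|O| .$$

Then $F_\tau=\min_O\,(H_O+\tau|O|)$. Minimizing $H_O$ is an ordinary convex SVM. It is a convex quadratic program that is bounded below, so its minimum is attained and, for rational data, can be computed exactly in polynomial time [Kozlov et al., 1980].

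Since $H_O-f$ is convex, every minimizer $w^*=(\theta^*,b^*)$ satisfies

$$H_O(w)\ge H_O(w^*)+\tfrac c2\|\theta-\theta^*\|^2\quad\text{for all }w.\tag{2.1}$$

Thus $\theta^*$ is unique, and the optimal intercepts form a closed interval. We write $\operatorname{solve}(O,w)$ for the minimizer whose intercept is nearest to that of $w$. Computing it counts as one *solve*.

### 2.2 Stationarity Notions

A point $w$ is *d-stationary* for $F_\tau$ if $F_\tau'(w;u)\ge0$ for every direction $u$. A set $O$ is *$\tau$-active* at $w$ if

$$\{i:h_i(w)>\tau\}\subseteq O\subseteq\{i:h_i(w)\ge\tau\}.$$

The following criterion is known; compare [Pang et al., 2017] and [Tian and So, 2022, Proposition 3.5].

**Lemma 2.1.** *The following are equivalent: $w$ is d-stationary for $F_\tau$; $w$ is a local minimizer of $F_\tau$; $w$ minimizes $H_O$ for every $\tau$-active set $O$.*

*Proof.* Near $w$, the function $F_\tau$ is the minimum of the convex functions $H_O+\tau|O|$ over the active sets $O$. These functions agree at $w$, so $F_\tau'(w;\cdot)$ is the minimum of their directional derivatives. A convex function is minimized at $w$ exactly when all its directional derivatives there are nonnegative. □

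## 3 MAIN RESULTS

### 3.1 Algorithms

In $F_\tau$, every discarded sample costs $\tau$, so a sample may be indifferent between being kept and being discarded. Our first algorithm instead charges a strictly decreasing price $p_j$ for the $j$-th discarded sample. With $m$ samples discarded, discarding another costs $p_{m+1}$, whereas restoring one saves $p_m$. When neither move helps, no hinge loss lies between these two prices. We place $\tau$ in that gap.

> **Algorithm 1** (floating truncation)
>
> **Input:** $w^0$ and $\varepsilon\in(0,1]$.
>
> Set $\eta=\varepsilon/(2N)$, $p_j=1+\varepsilon-j\eta$, $w=w^0$ and $O=\{i:h_i(w^0)>1\}$. Repeat:
> 1. Set $w\leftarrow\operatorname{solve}(O,w)$ and $m=|O|$.
> 2. If some $i\notin O$ has $h_i(w)>p_{m+1}+\eta/3$, add one such $i$ to $O$.
> 3. Otherwise, if some $i\in O$ has $h_i(w)<p_m-\eta/3$, remove one such $i$.
> 4. Otherwise, return $w$ and $\tau=p_m-\eta/2$.

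Alternating between fitting and discarding is classical [Collobert et al., 2006; Rousseeuw and Van Driessen, 2006]. So is bounding a local search by accepting only sizeable improvements [Orlin et al., 2004]. The ingredient we add is the decreasing price, which turns approximate local optimality into exact local optimality through one scalar parameter.

The second algorithm keeps $\tau=1$. Define the set of misplaced or tied samples by

$$V(w,O)=\{i\in O:q_i(w)\ge0\}\cup\{i\notin O:q_i(w)\le0\}.$$

> **Algorithm 2** (fixed truncation)
>
> **Input:** $w^0$.
>
> Set $O=\{i:h_i(w^0)>1\}$ and $w=\operatorname{solve}(O,w^0)$. Repeat the following round:
> 1. List $V(w,O)=\{i_1,\dots,i_v\}$.
> 2. Find the least $s\le v$ such that $G(O\triangle J)<G(O)$ for some subset $J$ of $I=\{i_1,\dots,i_s\}$. If there is none, return $w$.
> 3. Choose $J\subseteq I$ minimizing $G(O\triangle J)$. Set $O\leftarrow O\triangle J$ and then $w\leftarrow\operatorname{solve}(O,w)$.

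Each subset is solved at most once per round, and Step 3 reuses that solve. Exchanging tied samples goes back to Suzumura et al. [2017], and enumerating active pieces to Pang et al. [2017]. Our contribution here is the complexity bound. It rests on the following notion, a quantitative relative of the transversality condition of Tian and So [2025].

**Definition 3.1.** Let $\kappa\ge2$. An index $i$ is *$\kappa$-free* at $w$ if some $u\in\mathbb R^{d+1}$ satisfies

$$q_i(u)=1,\qquad 2f(u)\le\kappa,\qquad |q_j(u)|\le\kappa\,|1-q_j(w)|\quad\text{for all }j.$$

An instance is *$(k,\kappa)$-regular* if, at every $w$ with $F(w)\le F(w^0)$, at most $k$ of the indices with $|q_i(w)|\le1/\kappa$ fail to be $\kappa$-free.

In words, the margin of a free sample can be moved by $1/\kappa$ without any sample crossing its convex kink. Every instance is $(n,2)$-regular, so the definition excludes no data.

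**Proposition 3.2.**

1. *If $0\le k<n$ and $\sigma_{n-k}(Z)>0$, the instance is $(k,\kappa)$-regular with $\kappa=\max\{2,(k+1)c\rho^2/\sigma_{n-k}(Z)^2\}$.*
2. *If $q(u_0)=(1,\dots,1)$ for some $u_0$, the instance is $(0,\kappa)$-regular with $\kappa=\max\{2,16(f(u_0)+F(w^0))\}$.*
3. *For all $n,d\ge1$, all labels and Lebesgue-almost every $(x_1,\dots,x_n)$, every choice of $c,\rho,w^0$ gives a $(0,\kappa)$-regular instance for some finite $\kappa$.*

### 3.2 Convergence Analysis

**Theorem 3.3.** *Let the data and $c,\rho>0$ be arbitrary.*

**(a)** *Algorithm 1 stops after at most $\lceil12N^2/\varepsilon\rceil$ solves. Its output $(w^*,\tau)$ satisfies*

$$1<\tau<1+\varepsilon,\qquad F(w^*)\le F_\tau(w^*)\le(1+\varepsilon)F(w^0).$$

*Moreover, $w^*$ minimizes $F_\tau$ over $\{w:\|q(w)-q(w^*)\|_\infty\le\varepsilon/(12N)\}$. In particular, it is d-stationary for $F_\tau$.*

**(b)** *Algorithm 2 stops at a d-stationary point $w^*$ of $F$ with $F(w^*)\le F(w^0)$. On a $(k,\kappa)$-regular instance it uses*

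$$O\big(8^k\,n^2\kappa^2(1+\Gamma)\,N\big)$$

*solves. If $k=0$, it uses at most $1+4\kappa F(w^0)$. The algorithm need not know $k$ or $\kappa$.*

For rational input, Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$. Bit lengths do not accumulate, because each intercept is either the previous one or an endpoint of an optimal interval.

In the setting of Tian and So [2022], where $\sigma=\sigma_n(Z)>0$, part (b) gives exact termination after at most

$$1+4F(w^0)\max\{2,\,c\rho^2/\sigma^2\}$$

solves. By Proposition 3.2, the count remains polynomial in $n$, $\Gamma$ and $c\rho^2/\sigma^2$ when $O(\log n)$ of the $n$ singular values fall below $\sigma$ or vanish.

## 4 DISCUSSION

### 4.1 Lower Bounds

Let LocMin be the following problem: given rational data, $c$, $\rho$ and $w^0$, find a d-stationary point $w$ of $F$ with $F(w)\le F(w^0)$.

**Theorem 4.1.**

**(a)** *LocMin is NP-hard, even with polynomially bounded numerators and denominators. Under the Exponential Time Hypothesis (ETH), no algorithm solves all $(k,\kappa)$-regular instances in time $2^{o(k)}\operatorname{poly}(\text{input length},\kappa,\Gamma)$.*

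**(b)** *LocMin restricted to surjective $Z$ is PLS-complete.*

**(c)** *When $\varepsilon$ is given in binary, it is PLS-hard to find $\tau\in[1,1+\varepsilon]$ and a d-stationary point $w$ of $F_\tau$ with $F_\tau(w)\le(1+\varepsilon)F(w^0)$.*

Thus, unless P = NP, no polynomial-time descent method removes surjectivity at $\tau=1$, although Theorem 3.3(a) removes it after an inverse-polynomial change of $\tau$. For surjective rational data, the $\kappa$ of Proposition 3.2 has polynomially bounded logarithm. So parts (b) and (c) rule out polylogarithmic dependence on $\kappa$ and $1/\varepsilon$, unless every PLS problem is solvable in polynomial time.

### 4.2 Inexact Solves

An ADMM step costs only $O(nd)$ operations, so it matters that Algorithm 1 also tolerates first-order inner solvers. Inverse-polynomial accuracy suffices to identify the final convex problem.

**Proposition 4.2.** *Suppose Step 1 of Algorithm 1 returns any point that does not increase $H_O$ and is within $\eta^2/(1000(1+\Gamma))$ of $\min H_O$. Then the iteration bound of Theorem 3.3(a) still holds. If the final state is $(\tilde w,O,\tau)$, then $\operatorname{solve}(O,\tilde w)$ is d-stationary for $F_\tau$ and has value at most $(1+\varepsilon)F(w^0)$.*

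## 5 PROOF SKETCH

### 5.1 A Gap from Decreasing Prices

Algorithm 1 decreases the potential $H_O(w)+p_1+\dots+p_{|O|}$ by more than $\eta/3$ per exchange. At termination, kept and discarded losses lie on opposite sides of $\tau$, at distance at least $\eta/6$. Hence $F_\tau$ agrees near the output with a single convex function, which the output minimizes.

### 5.2 Progress at Fixed Truncation

Part (b) uses two lemmas.

**Lemma 5.1** (error bound). *If $\delta=H_O(w)-\min H_O$ and $w^*=\operatorname{solve}(O,w)$, then*

$$\|q(w)-q(w^*)\|_\infty\le\sqrt{8\Gamma\delta}+\delta.$$

**Lemma 5.2** (exchange gain). *Let $w$ minimize $H_O$ and let $i\in V(w,O)$. Then*

$$G(O)-G(O\triangle\{i\})\ge\min\{1,|q_i(w)|\}.$$

*If $i$ is also $\kappa$-free at a point $\bar w$ with $\|q(w)-q(\bar w)\|_\infty\le\zeta$, then*

$$G(O)-G(O\triangle\{i\})\ge\frac1{4\kappa}-\frac{n\zeta}2 .$$

Any $2^k$ consecutive moves involve at least $k+1$ indices. If these moves gain very little, Lemma 5.1 shows that all those indices have nearly zero margin at one common point. One of them is then free, and Lemma 5.2 forces a large gain. Complete proofs are in Appendices A–C.

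## 6 LIMITATIONS & REMARKS

- The output of Algorithm 1 is d-stationary for $F_\tau$ and need not be so for $F$. It is d-stationary for $F$ whenever no $q_i(w^*)$ lies in $[1-\tau,0]$, since the same set $O$ is then the only $1$-active set.
- Proposition 3.2(3) does not bound $\kappa$, and we do not claim that the exponents in Theorem 3.3 are optimal. We have not compared the algorithms with ADMM numerically.
- The potential argument for Algorithm 1 applies to any nonnegative continuous $f,h_1,\dots,h_n$ for which each $H_O$ can be minimized. It therefore also yields exact local minimizers for truncated least squares and capped-$\ell_1$ penalties, again with a slightly moved cap.

## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195, 2022.

S. Barratt, G. Angeris, and S. Boyd. Minimizing a sum of clipped convex functions. *Optimization Letters*, 14, 2020.

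R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. *ICML*, 2006.

Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

S. F. Maibing and C. Igel. Computational complexity of linear large margin classification with ramp loss. *AISTATS*, 2015.

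M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM Journal on Computing*, 33, 2004.

J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research*, 42, 2017.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12, 2006.

A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20, 1991.

S. Suzumura, K. Ogawa, M. Sugiyama, M. Karasuyama, and I. Takeuchi. Homotopy continuation approaches for robust SV classification and regression. *Machine Learning*, 106, 2017.

L. Tian and A. M.-C. So. Computing d-stationary points of ρ-margin loss SVM. *AISTATS*, 2022.

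L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025. arXiv:2501.03224.

L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *ICML*, 2022.

G. Van Dessel and F. Glineur. Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372, 2025.

Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102, 2007.

# Supplementary Material

## A Technical Lemmas

**Proof of Proposition 3.2.**

(1) Let $I$ consist of $k+1$ indices with $|q_i(w)|\le1/\kappa$. It suffices to show that one of them is free. By a dimension count, some nonzero vector $\nu$ supported on $I$ lies in the span of the top $n-k$ left singular vectors of $Z$. Scale it so that $\nu_i=\|\nu\|_\infty=1$ for some $i\in I$.

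Then $q(u)=\nu$ has a solution with $\|u\|\le\rho\sqrt{k+1}/\sigma_{n-k}(Z)$, so $2f(u)\le\kappa$. For $j\in I$ we have $|\nu_j|\le1\le\kappa|1-q_j(w)|$, and $\nu_j=0$ otherwise. Hence $i$ is free.

(2) If $|q_i(w)|\le1/2$, take $u=(u_0-w)/(1-q_i(w))$. Then $q_i(u)=1$ and $|q_j(u)|\le2|1-q_j(w)|$ for all $j$. Also $2f(u)\le8f(u_0-w)\le16(f(u_0)+f(w))\le\kappa$.

(3) Outside the zero sets of finitely many nonzero polynomials, the data have two properties:

- Any at most $d+1$ of the vectors $(x_j,1)$ are linearly independent.
- For any $d+2$ samples and any nonconstant $t\in\{0,\pm1\}^{d+2}$, the matrix with rows $(x_j^\top,1,t_j)$ is nonsingular.

The second determinant is a nonzero polynomial because its last two columns are independent.

Suppose such an instance is not $(0,\kappa)$-regular for any integer $\kappa$. Along a subsequence there are a fixed index $i$ and points $w_\kappa$ in the level set such that $|q_i(w_\kappa)|\le1/\kappa$ and $i$ is not $\kappa$-free at $w_\kappa$. The level bound controls $\theta_\kappa$, and the bound on $q_i$ then controls $b_\kappa$. So we may assume $w_\kappa\to\bar w$, with $q_i(\bar w)=0$.

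Let $A=\{j:q_j(\bar w)=1\}$. If $|A|\ge d+1$, then $d+1$ members of $A$ together with $i$ violate the second property, with $t_j=y_j$ and $t_i=0$. So $|A|\le d$. The first property now gives $u$ with $q_i(u)=1$ and $q_j(u)=0$ on $A$. For $j\notin A$, the numbers $|1-q_j(w_\kappa)|$ have positive limits. Hence $u$ shows that $i$ is $\kappa$-free at $w_\kappa$ for large $\kappa$, a contradiction. □

**Proof of Lemma 5.1.** Put $e=\sqrt{2\Gamma\delta}$. By (2.1), $|x_i^\top(\theta-\theta^*)|\le\rho e$ for all $i$. It remains to show that $|b-b^*|\le\rho(e+\delta)$.

By symmetry, assume $b>b^*+\rho e$. Then $b^*$ is the right endpoint of the optimal interval. The right derivative of $t\mapsto H_O(\theta,t)$ is

$$\frac1\rho\Big(\#\{i\notin O:x_i^\top\theta+t\ge\rho y_i\}-\#\{i\notin O:y_i=1\}\Big).$$

This is an integer multiple of $1/\rho$ and is nondecreasing in each score $x_i^\top\theta+t$. It is positive at $(\theta^*,b^*)$. It is therefore at least $1/\rho$ at $(\theta,t)$ for all $t\ge b^*+\rho e$. Consequently,

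$$\delta\ge H_O(\theta,b)-H_O(\theta,b^*+\rho e)\ge\frac{b-b^*}{\rho}-e.\qquad\square$$

**Proof of Lemma 5.2.** Let $s=1$ if $i\notin O$ and $s=-1$ otherwise. For every $w'$,

$$H_{O\triangle\{i\}}(w')+|O\triangle\{i\}|=H_O(w')+|O|-s\,(h_i(w')-1).\tag{A.1}$$

Since $i\in V(w,O)$, we have $s(h_i(w)-1)=|h_i(w)-1|\ge\min\{1,|q_i(w)|\}$. Taking $w'=w$ proves the first claim. It also proves the second when $|q_i(w)|\ge1/2$.

Otherwise, let $u$ be the vector of Definition 3.1 at $\bar w$, and put $t=1/(2\kappa)$. For all $j$,

$$|t\,q_j(u)|\le\tfrac12\big(|1-q_j(w)|+\zeta\big).$$

The identity $(a+e)_++(a-e)_+-2a_+=(|e|-|a|)_+$ then gives

$$H_O(w+tu)+H_O(w-tu)-2H_O(w)\le2t^2f(u)+\frac{n\zeta}2\le\frac1{4\kappa}+\frac{n\zeta}2 .$$

Both differences $H_O(w\pm tu)-H_O(w)$ are nonnegative, so each obeys this bound. Take $w'=w-stu$. The function $h_i$ is affine between $w$ and $w'$, because $|q_i|\le3/4$ there. Hence $s(h_i(w')-1)\ge t$, and (A.1) gives a gain of at least $t-1/(4\kappa)-n\zeta/2$. □

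## B Proofs of Theorem 3.3 and Proposition 4.2

**Step 1 (termination of Algorithm 1).** Let

$$\Psi=H_O(w)+\sum_{j=1}^{|O|}p_j .$$

Initially $|O|\le F(w^0)<N$, so

$$\Psi\le F(w^0)+\varepsilon|O|\le(1+\varepsilon)F(w^0)<2N.$$

A solve does not increase $\Psi$. Adding $i$ changes $\Psi$ by $p_{m+1}-h_i(w)<-\eta/3$. Removing $i$ changes it by $h_i(w)-p_m<-\eta/3$.

We have $p_j\ge1$ for $j\le2N$, so $|O|=2N$ would force $\Psi\ge2N$. Since $|O|$ changes by one at a time, it follows that $|O|\le2N-1$ and $\Psi\ge0$ throughout. There are thus fewer than $6N/\eta=12N^2/\varepsilon$ exchanges. The number of solves exceeds the number of exchanges by one.

**Step 2 (the output of Algorithm 1).** Since $0\le m\le2N-1$, we have $1+\eta/2\le\tau\le1+\varepsilon-\eta/2$. The stopping rule says that

$$h_i(w^*)\le\tau-\frac\eta6\quad(i\notin O),\qquad h_i(w^*)\ge\tau+\frac\eta6\quad(i\in O).\tag{B.1}$$

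So $O$ is $\tau$-active at every $w$ with $\|q(w)-q(w^*)\|_\infty\le\eta/6=\varepsilon/(12N)$. On this set $F_\tau=H_O+\tau m$, which $w^*$ minimizes. Finally, $\tau\le p_j$ for $j\le m$, so

$$F(w^*)\le F_\tau(w^*)\le\Psi\le(1+\varepsilon)F(w^0).$$

This proves part (a).

**Step 3 (inexact solves).** Step 1 used only that a solve does not increase $H_O$, so it remains valid in the setting of Proposition 4.2. The inequalities (B.1) hold at $\tilde w$. By Lemma 5.1, passing to $\operatorname{solve}(O,\tilde w)$ changes each $q_i$ by at most

$$\eta\sqrt{8/1000}+\eta^2/1000<\eta/10.$$

Hence $O$ is the only $\tau$-active set at the new point, and Lemma 2.1 applies. The value bound follows as in Step 2. This proves Proposition 4.2.

**Step 4 (correctness of Algorithm 2).** Every move strictly decreases $G$, so the algorithm stops. Throughout, $F(w)\le G(O)\le F(w^0)$.

At termination, Lemma 5.2 shows that $V(w,O)=\{i:q_i(w)=0\}$. The $1$-active sets are therefore exactly the sets $O\triangle J$ with $J\subseteq V(w,O)$. Each of them satisfies

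$$H_{O\triangle J}(w)+|O\triangle J|=G(O)\le G(O\triangle J).$$

So $w$ minimizes every $H_{O\triangle J}$ and is d-stationary by Lemma 2.1.

**Step 5 (cost of one round).** Among any $k+1$ members of $V(w,O)$, some index either has $|q_i(w)|>1/\kappa$ or is $\kappa$-free at $w$. By Lemma 5.2 with $\zeta=0$, exchanging that index gains at least $1/(4\kappa)$. A round therefore examines at most $k+1$ indices and uses at most $2^{k+1}-1$ solves.

If $k=0$, each move uses one solve and gains at least $1/(4\kappa)$, and the last round has $V(w,O)=\emptyset$. This gives the bound $1+4\kappa F(w^0)$.

**Step 6 (number of rounds).** Let $L=2^k$ and

$$g_0=\frac1{200\,L\,n^2\kappa^2(1+\Gamma)}.$$

Consider $L$ consecutive moves, with states $(w_t,O_t)$ for $1\le t\le L+1$. Let $I_t$ be the set examined in move $t$, and let $g_t=G(O_t)-G(O_{t+1})$. We claim that $g:=\sum_tg_t\ge g_0$. Suppose otherwise.

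By (A.1), exchanging members of $V(w_t,O_t)$ does not increase $H_O(w_t)+|O|$. Hence

$$H_{O_{t+1}}(w_t)-\min H_{O_{t+1}}\le g_t.$$

Lemma 5.1 and the Cauchy–Schwarz inequality give, for every $t$,

$$\|q(w_t)-q(w_1)\|_\infty\le\sqrt{8\Gamma Lg}+g\le\zeta:=\frac1{4n\kappa}.$$

Move $t$ is at least as good as exchanging any single $i\in I_t$. By Lemma 5.2, every such $i$ has $|q_i(w_t)|\le g$, and so $|q_i(w_1)|\le g+\zeta\le1/\kappa$.

The $2^k+1$ sets $O_t$ are distinct and agree outside $\bigcup_tI_t$. This union therefore has at least $k+1$ elements. By regularity, some $i\in I_t$ is $\kappa$-free at $w_1$. Lemma 5.2 now gives

$$g_t\ge\frac1{4\kappa}-\frac{n\zeta}2=\frac1{8\kappa}>g_0,$$

a contradiction.

Since $0\le G\le F(w^0)$ along the run, there are at most $L(F(w^0)/g_0+1)$ moves. Together with Step 5, this proves part (b). □

## C Proof of Theorem 4.1

### C.1 Embedding a Piecewise Affine Function

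Consider a function on $\mathbb R^D$ with $K$ terms and integer coefficients,

$$P(u)=\sum_{j\in J_+}(\ell_j(u))_+-\sum_{j\in J_-}(\ell_j(u))_+,\qquad\ell_j(u)=a_j^\top u+\beta_j.$$

Let the integer $B\ge1$ bound all $\|a_j\|$ and $|\beta_j|$. Fix $r\in(0,1/10]$ and set

$$M=400(K+1),\qquad\rho=1,\qquad c=M,\qquad\mu=MrB/2.$$

Write $\theta=(\omega,v)\in\mathbb R\times\mathbb R^D$ and $\lambda_j(\theta)=(a_j^\top v+r\beta_j\omega)/B$.

To *install* a linear form $x^\top\theta$ means to add the samples $(x,+1)$ and $(-x,-1)$. Their margins are $x^\top\theta\pm b$. We install:

- the form $\omega$, $M$ times (the *anchors*);
- the form $\omega-\lambda_j$ for each $j\in J_+$;
- the form $\lambda_j$ for each $j\in J_-$.

Let $w(u)$ be the point with $(\omega,v,b)=(1,ru,0)$, and let $w^0=w(0)$. Put

$$\Delta(w)=\max\{|\omega-1|,|b|\},\qquad U=\{w:\Delta(w)<1/100,\ \|v\|<1/8\}.$$

On $U$ we have $|\lambda_j|<1/4$. So the margins of the $J_-$ samples lie in $(-1/2,1/2)$ there, and all other margins exceed $1/2$. Call $O$ *admissible* if it contains only $J_-$ samples.

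**Lemma C.1.**

1. *We have $F(w^0)\le M$, and $F(w)\le F(w^0)+2$ implies $w\in U$.*
2. *For admissible $O$ and all $w$, we have $H_O(w)\ge H_O(w(v/r))+\Delta(w)$.*
3. *Let $O$ be admissible and keep $n_j\in\{0,1,2\}$ samples of each pair $j\in J_-$. For $w(u)\in U$, up to additive constants,*

$$F(w(u))=\frac{2r}B\Big[P(u)+\frac\mu2\|u\|^2\Big],$$

$$H_O(w(u))=\frac{2r}B\Big[\sum_{j\in J_+}(\ell_j(u))_+-\sum_{j\in J_-}\frac{n_j}2\ell_j(u)+\frac\mu2\|u\|^2\Big].$$

*Proof.* From $\omega^2/2\ge1/2+(\omega-1)$ we obtain

$$\frac{\omega^2}2+(1-\omega-b)_++(1-\omega+b)_+\ \ge\ \frac12+\frac{|1-\omega-b|+|1-\omega+b|}2=\frac12+\Delta(w).\tag{C.1}$$

(1) We have $F(w^0)\le M/2+2K$, so $F(w)\le M/2+M/200$. A nonpositive anchor margin would give $F(w)\ge M$. The anchor losses are therefore untruncated, and (C.1) gives $\Delta(w)+\|v\|^2/2\le1/200$. Hence $w\in U$.

(2) By (C.1), passing from $w$ to $w(v/r)$ lowers the sum of the anchor terms and the regularizer by at least $M\Delta(w)$. It changes each of the other $2K$ margins by at most $3\Delta(w)$, and $M-6K\ge1$.

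(3) At $w(u)$, a $J_+$ sample has loss $(r\ell_j(u)/B)_+$. A $J_-$ sample has hinge loss $1-r\ell_j(u)/B$ and truncated loss $1-(r\ell_j(u)/B)_+$. Summing gives both formulas. □

### C.2 NP-Hardness

Max-Cut on unweighted multigraphs $([m],E)$ is NP-hard. Under ETH it has no $2^{o(m+|E|)}$-time algorithm. This follows from the linear-size reduction through not-all-equal satisfiability [Papadimitriou, 1994, Chapter 9] and the sparsification lemma [Impagliazzo et al., 2001].

As in [Ahmadi and Zhang, 2022], we arrange that a known point is either the only solution or not a solution. Encoding norm maximization in a homogeneous function follows Tian and So [2025].

Given a target cut size $t\ge1$, apply Section C.1 with $r=1/10$ to

$$P(u_0,\dots,u_m)=(2t-1)\Big[|u_0|+\sum_{i=1}^m\big((u_i-u_0)_++(-u_i-u_0)_+\big)\Big]-\sum_{ij\in E}|u_i-u_j|,$$

writing $|a|=a_++(-a)_+$. By Lemmas 2.1 and C.1, every solution of LocMin has the form $w(u)$, where $u$ is a local minimizer of $P+\mu\|\cdot\|^2/2$.

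Let $s=\max_{i\ge1}|u_i|$. The bracket is at least $|u_0|+(s-u_0)_+\ge s$. By convexity, the last sum is at most $2s$ times the maximum cut size.

- If every cut has size below $t$, then $P\ge0$. By homogeneity, $P+\mu\|\cdot\|^2/2$ strictly increases along every ray from $0$. So the only solution is $w^0$.
- If a sign vector $\chi$ defines a cut of size at least $t$, then $P(1,\chi)\le-1$. So $w^0$ is not a solution.

Any solution thus decides the Max-Cut instance. All numbers are polynomially bounded, $\Gamma=O(1)$, $n=O(m+|E|)$, and the instance is $(n,2)$-regular. This proves part (a).

### C.3 A Bipartite Local Search Problem

**Lemma C.2.** *Given a matrix $A$ with even integer entries and vectors $a,a'$ with odd integer entries, it is PLS-hard to find sign vectors $u,s$ such that*

$$u=\operatorname{sgn}(A^\top s+a),\qquad s=\operatorname{sgn}(Au+a').\tag{C.2}$$

*Proof.* Consider a graph with positive integer weights $W_e$ and a sign vector $\chi$ on its vertices. A vertex is *improving* if its uncut edges weigh more than its cut edges. Finding $\chi$ with no improving vertex is PLS-complete [Schäffer and Yannakakis, 1991]. We reduce from this problem, using the standard device of a circuit with geometrically decreasing weights.

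Orient the edges. Let $i^*$ be the first improving vertex, if there is one. Define $o_e(\chi)=-\chi_{i^*}$ if $e$ leaves $i^*$, and $o_e(\chi)=\chi_{i^*}$ if $e$ enters $i^*$. In all other cases let $o_e(\chi)=1$.

Take a polynomial-size NAND circuit with values $\pm1$ that computes all $o_e$. Place the inputs $\chi$ on the $u$ side and the NAND gates on the $s$ side. Follow each NAND gate by a copy gate on the $u$ side, from which later gates read. Finally, for each edge add a copy gate $s_e$ of $o_e$ on the $s$ side.

List all gates $g_1,\dots,g_T$ in topological order. Gate $t$ should equal $\operatorname{sgn}\psi_t$, where $\psi_t=1-g'-g''$ for a NAND gate with inputs $g',g''$, and $\psi_t=g'$ for a copy gate. In both cases $|\psi_t|\ge1$. Define

$$\Pi=\sum_{e=(i,j)}W_es_e(\chi_i-\chi_j)+\sum_{t=1}^T4^{-t}g_t\psi_t,$$

and determine $A,a,a'$ by

$$s^\top Au+a^\top u+a'^\top s=4^{T+1}\Pi+\sum_iu_i+\sum_js_j.$$

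The parity conditions hold. At a solution of (C.2), every variable $g$ satisfies $g\,(4^{T+1}\partial_g\Pi+1)\ge1$, and hence $g\,\partial_g\Pi\ge0$.

For a gate $g_t$ other than the $s_e$, the derivative $\partial_{g_t}\Pi$ differs from $4^{-t}\psi_t$ by at most $2\sum_{t'>t}4^{-t'}<4^{-t}$. So these gates are all correct. No gate reads $s_e$. Therefore $s_e=\chi_i$ when $e=(i,j)$ is cut, and $s_e=o_e(\chi)$ when it is uncut.

If an improving vertex existed, we would have

$$\chi_{i^*}\,\partial_{\chi_{i^*}}\Pi\le(\text{cut weight at }i^*)-(\text{uncut weight at }i^*)+\tfrac23<0,$$

a contradiction. □

### C.4 PLS-Hardness

Take an instance of (C.2) with $u\in\{\pm1\}^D$, and write $\alpha_j(u)=(Au+a')_j$. Choose an integer $C$ so that

$$\ell_0(u)=C+\sum_j\alpha_j(u)-a^\top u$$

is positive on $[-1,1]^D$. Let $\Lambda=\|a\|_1+\sum_{i,j}|A_{ji}|$. Apply Section C.1 to

$$P(u)=\sum_i\Big[(\Lambda(u_i-1))_++(\Lambda(-u_i-1))_+\Big]+(\ell_0(u))_+-\sum_j(2\alpha_j(u))_+$$

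with $r=1/(MBD)$. Then $\mu<1$, and $w(u)\in U$ for all $u\in[-1,1]^D$. Put $\gamma=(r/(4B))^2$. All these numbers have polynomial bit length.

**Lemma C.3.** *Suppose that $w\in U$ and $O\subseteq[n]$ satisfy*

$$H_O(w)\le\min H_O+\gamma,\qquad q_i(w)\le\gamma\ \ (i\in O),\qquad q_i(w)\ge-\gamma\ \ (i\notin O).$$

*Then $u=\operatorname{sgn}v$ and $s=\operatorname{sgn}(Au+a')$ solve (C.2).*

*Proof.* The set $O$ is admissible. Let $s_j=n_j-1\in\{-1,0,1\}$. The entries of $A^\top s+a$ are odd, so $\hat u=\operatorname{sgn}(A^\top s+a)$ is a sign vector. Near $\hat u$, the bracket for $H_O$ in Lemma C.1(3) equals, up to a constant,

$$\Lambda\sum_i(\hat u_iu_i-1)_+-(A^\top s+a)^\top u+\frac\mu2\|u\|^2 .$$

Its subdifferential at $\hat u$ contains $0$, because $\mu<1\le|(A^\top s+a)_i|\le\Lambda$. By convexity and Lemma C.1(2), the point $w(\hat u)$ minimizes $H_O$, and $\Delta(w)\le\gamma$. By (2.1), $\|v-r\hat u\|\le\sqrt\gamma<r$, so $\operatorname{sgn}v=\hat u$.

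The two margins of pair $j$ at $w$ are within $\sqrt\gamma+2\gamma$ of $2r\alpha_j(\hat u)/B$. Since $\alpha_j(\hat u)$ is odd, this number has absolute value at least $8\sqrt\gamma$. If $\alpha_j(\hat u)>0$, both margins exceed $\gamma$, so both samples are kept and $s_j=1$. If $\alpha_j(\hat u)<0$, both margins are below $-\gamma$, so $s_j=-1$. Hence $s=\operatorname{sgn}(A\hat u+a')$. □

**Proof of part (c).** Take $\varepsilon=\gamma/M$. Any solution $(w,\tau)$ has $F(w)\le F(w^0)+\gamma$, so $w\in U$. By Lemma 2.1, $w$ minimizes $H_O$ for $O=\{i:h_i(w)>\tau\}$. The margins are negative on $O$ and at least $1-\tau\ge-\gamma$ elsewhere. Lemma C.3 applies.

**Proof of part (b).** Let $\delta=\gamma/(2n)$, and append the $n$ coordinates $\delta y_ie_i$ to each $x_i$, where $e_i$ is the $i$-th unit vector. The new data matrix contains the block $\delta I$, so it is surjective. Denote the new weights by $\xi$ and the new objectives by $\tilde F$ and $\tilde H_O$. Start from $(w^0,\xi=0)$.

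A solution $(w,\xi)$ has $M\|\xi\|^2/2\le F(w^0)\le M$. So each of its margins differs from $q_i(w)$ by at most $2\delta=\gamma/n$. It follows that $F(w)\le\tilde F(w,\xi)+\gamma$, and hence $w\in U$.

Let $O$ be the set of samples with negative margin at $(w,\xi)$. By Lemma 2.1, $(w,\xi)$ minimizes $\tilde H_O$. Therefore

$$H_O(w)\le\tilde H_O(w,\xi)+\gamma\le\min_{w'}\tilde H_O(w',0)+\gamma=\min H_O+\gamma .$$

The sign conditions of Lemma C.3 also hold, which proves hardness.

For membership in PLS, use the sets $O\subseteq[n]$ as states, with cost $G(O)$. The neighbors of $O$ are its single exchanges and the initial set $\{i:h_i(w^0)>1\}$. Let $O$ be locally optimal and let $w$ minimize $H_O$. Then $F(w)\le G(O)\le F(w^0)$. By Proposition 3.2(1) and Lemma 5.2, $V(w,O)=\emptyset$. So $O$ is the only $1$-active set at $w$, and $w$ solves LocMin by Lemma 2.1. □
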